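# Pointwise and $L^p$ Rates for Deconvolution of Dirichlet-Laplace Mixtures

Claude

*Autonomous unpublished manuscript*

**Abstract** We study the recovery of a location mixture of Laplace densities from observations with additive error, under a Dirichlet process prior. The true mixing distribution is arbitrary on a known compact interval, where the base measure has a density bounded above and below. The error density is known and regular of integer degree $\alpha$, in a sense that covers Laplace errors and gamma errors with integer shape. We prove a pointwise oracle inequality for the posterior and show that its exact worst-case contraction rate in $L^p$, $1\le p\le\infty$, is $(\log n/n)^{\kappa_p}$, with $\kappa_p=\min\{2/(2\alpha+5),\,(1+1/p)/(2\alpha+3)\}$. This exponent is minimax. For Laplace errors and $p=2$ it equals $3/14$, whereas the inversion inequality of Scricciolo (2016) cannot give more than $4/21$ uniformly over the class.

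**Key words:** deconvolution, Dirichlet process, Laplace mixtures, minimax rates, spatial adaptation

## 1 Introduction

Let $Y^{(n)}=(Y_1,\dots,Y_n)$ be independent copies of
$$Y=X+\varepsilon,$$
where the error $\varepsilon$ is independent of $X$ and has a known density $f_\varepsilon$. The density to be recovered is that of $X$. It is assumed to have the form $f_{0X}=G_0*\psi_{\sigma_0}$, with $\psi_{\sigma_0}(x)=(2\sigma_0)^{-1}e^{-|x|/\sigma_0}$, a known scale $\sigma_0$ and an unknown distribution $G_0$. It is modelled as $f_X=F*\psi_{\sigma_0}$, with a Dirichlet process prior on $F$. The corresponding densities of $Y$ are denoted by $f_{0Y}$ and $f_Y$.

This problem was posed by Scricciolo [12]. For errors whose characteristic function decays algebraically of degree 2, Proposition 2 of [12] turns an assumed $L^2$ contraction rate $\varepsilon_n$ for $f_Y$ into the rate $\varepsilon_n^{3/7}$ for $f_X$. Unconditional rates for errors with unbounded support are left open there. When the Laplace mixture is observed directly, Hellinger, $L^p$ and Wasserstein rates are given in [5], and an unknown scale is treated in [1]. Hellinger rates for the related class of $k$-monotone densities are obtained in [14]. With Dirichlet mixtures of normals as priors, deconvolution rates are known in $L^2$ over Sobolev classes [4] and in the Wasserstein metric [11]. All these deconvolution results invert a global bound on $f_Y-f_{0Y}$. Such a bound does not exclude that the whole error sits in a short interval, where inversion amplifies it most.

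In this note we bound the error on all intervals at once. For compactly supported $G_0$ and regular errors of integer degree, the posterior achieves at every point the best balance between a local bias and the usual stochastic error of deconvolution. Its exact worst-case rate in every $L^p$ follows. The exponents, with their elbow between a dense and a sparse zone, are familiar from frequentist deconvolution over Nikolskii classes, see [10]. What is new is that the unmodified Dirichlet process posterior attains them.

The results are stated in Sect. 2 and their scope is discussed in Sect. 3. Proofs are in the Appendix.

## 2 Results

Let $\mathcal M$ be the set of probability measures on $\Theta=[-a,a]$, and put $K=\psi_{\sigma_0}*f_\varepsilon$, so that $f_Y=K*F$. Constants, including those implied by $\lesssim$, $\gtrsim$ and $\asymp$, depend only on $a$, $\sigma_0$, $f_\varepsilon$ and the prior, unless otherwise indicated.

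**Definition 1.** Let $\alpha\ge1$ be an integer. The density $f_\varepsilon$ is *regular of degree* $\alpha$ if $\int|y|^3f_\varepsilon(y)\,dy<\infty$ and there are finitely many points $y_1,\dots,y_l$, any two at least $2a$ apart, such that

(i) off these points, $f_\varepsilon$ is of class $C^{\alpha+1}$ and $f_\varepsilon^{(j)}/K$ is bounded for $0\le j\le\alpha+1$;

(ii) $f_\varepsilon^{(j)}$ extends continuously to $\mathbb R$ for $0\le j\le\alpha-2$, but $f_\varepsilon^{(\alpha-1)}$ does not.

*Remark 1.* If $l=1$, integration by parts shows that the characteristic function decays algebraically of degree $\alpha$ in the sense of [12]. Using $K(y)\gtrsim e^{-|y|/\sigma_0}+\int_{y-1}^{y+1}f_\varepsilon$, one checks the definition for

- Laplace densities of any scale, and their nontrivial mixtures with a normal density ($\alpha=2$);
- gamma densities with integer shape $\alpha$;
- densities proportional to $(1+|y|)^{-b}$ with $b>4$ ($\alpha=2$);
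- the uniform density on $\Theta$ ($\alpha=1$).

We make the following assumption throughout.

**(A)** $G_0\in\mathcal M$, the density $f_\varepsilon$ is regular of degree $\alpha$, and the base measure $\gamma$ of the Dirichlet process is carried by $\Theta$, where it has a density bounded away from zero and infinity.

A property holds *with high posterior probability* if the expected posterior probability of its failure tends to zero.

**Proposition 1.** *Under (A) there is a constant $C$ such that, with high posterior probability, uniformly over $G_0\in\mathcal M$,*
$$|f_X(x)-f_{0X}(x)|\le C\inf_{0<h\le1}\left\{h\,G_0([x-h,x+h])+\sqrt{\frac{\log n}{nh^{2\alpha+1}}}\right\}\quad\text{for all }x\in\mathbb R. \tag{1}$$

Thus the posterior adapts to the local behaviour of $G_0$. Where $G_0([x-h,x+h])=O(h^b)$, with $b\ge0$, the error is $O((\log n/n)^{(1+b)/(2\alpha+3+2b)})$. Off the support of $G_0$ it is $O((\log n/n)^{1/2})$. To state the global rates, put
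$$\kappa_p=\min\left\{\frac2{2\alpha+5},\ \frac{1+1/p}{2\alpha+3}\right\}.$$
The two terms agree at $p_*=(2\alpha+5)/(2\alpha+1)$.

**Proposition 2.** *Under (A) there is a constant $C$ such that, with high posterior probability, uniformly over $G_0\in\mathcal M$,*
$$\|f_X-f_{0X}\|_p\le C(\log n/n)^{\kappa_p}\quad\text{for all }1\le p\le\infty .$$

This bound is exact for the posterior, logarithm included, and no estimator has a better exponent.

**Proposition 3.** *Assume (A) and let $1\le p\le\infty$. There is $c>0$ with the following properties.*

*(a) Along a suitable sequence of true distributions in $\mathcal M$, $\|f_X-f_{0X}\|_p\ge c(\log n/n)^{\kappa_p}$ with high posterior probability. For $p\le p_*$ one can take the uniform distribution on $\Theta$ for every $n$.*

*(b) For large $n$, every estimator $\hat f_n$ satisfies $\sup_{G_0\in\mathcal M}P_{G_0}(\|\hat f_n-f_{0X}\|_p\ge cn^{-\kappa_p})\ge1/8$.*

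*(c) For large $n$, every estimator $\hat f_n$ satisfies $\sup_{G_0\in\mathcal M}P_{G_0}(\|\hat f_n-f_{0Y}\|_2\ge cn^{-(\alpha+2)/(2\alpha+5)})\ge1/8$.*

*Remark 2.* For Laplace errors, $\kappa_1=2/9$, $\kappa_2=3/14$ and $\kappa_\infty=1/7$. A posterior contraction rate yields an estimator with the same rate [7, Chap. 8]. By (c), any $\varepsilon_n$ that is valid uniformly over $\mathcal M$ in Proposition 2 of [12] is therefore at least of order $n^{-4/9}$, and $\varepsilon_n^{3/7}$ is at least of order $n^{-4/21}$.

*Remark 3.* Proposition 1 of [12] states the rate $(\log n/n)^{3/8}$ for $f_X$, for $1\le p\le2$, whenever $f_\varepsilon$ is supported on $\Theta$. This cannot hold as stated: if $f_\varepsilon$ and $G_0$ are uniform on $\Theta$, Propositions 2 and 3(a) give the exact rate $(\log n/n)^{2/7}$. The theorem of [5] invoked there requires a sample from the Laplace mixture itself.

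## 3 Final remarks

The proofs use the fact that a Dirichlet process can be resampled on a set while its restriction to the complement is kept fixed. As a result, no local change involving boundedly many new atoms can raise the log-likelihood of a typical posterior draw by more than $O(\log n)$. A deterministic argument turns this local optimality into a bound on every interval. No tests or entropy bounds are needed.

Proposition 2 of [12], being conditional, also allows unbounded $G_0$, supersmooth errors, and errors of degree 2 that fail Definition 1. We claim nothing in those cases. The integer degree is used to compare deconvolution with a differential operator, and non-integer degrees are not covered.

## Appendix

Several tools are borrowed. Discretisation by moment matching comes from [6], and partitions adapted to a measure go back to [2]. Moment theory is used in [9] to approximate and join $k$-monotone functions, which suggested Lemmas 4 and 5. Multiscale bounds as a route to strong posterior norms appear in [3]. The cut-off argument of Lemma 6 is modelled on Caccioppoli's inequality.

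Put $k=\alpha+2$, $\tau=(\log n/n)^{1/2}$ and $I=[-a,a+1]$, and let $n$ be large. Write $K_F=K*F$ and $\ell_n(F)=\sum_i\log K_F(Y_i)$. Since $|K'|\le K/\sigma_0$,
$$K_F\asymp K\asymp K(\cdot-x),\qquad|K_F'|\lesssim K_F\qquad(F\in\mathcal M,\ x\in I). \tag{2}$$

Let $D$ be the distributional derivative. For a signed measure $\nu$ on $\Theta$, put
$$D^{-k}\nu(x)=\frac1{(k-1)!}\int(x-\theta)_+^{k-1}\,d\nu(\theta).$$
Let $V$ be the space of functions that vanish on $(-\infty,-a)$, are square integrable on $\Theta$, and are polynomials of degree at most $k-2$ on $(a,\infty)$. Norms and integrals of its elements are taken over $I$, so $V$ is a closed subspace of $L^2(I)$. Note that $D^{-k}\nu\in V$ if and only if $\nu(\Theta)=0$. The letter $J$ always denotes an interval. Define
$$\|z\|_0=\sup_{J\subset I}\Big|\int_Jz\Big|,\qquad\|z\|_*=\sup_{J\subset I}|J|^{-1/2}\Big|\int_Jz\Big|,$$
so that $\|z\|_0\lesssim\|z\|_*\le\|z\|_2$. Let $\|\varphi\|_{BV(J)}$ be the sum of the supremum norm and the variation of $\varphi$ on $J$. Integration by parts gives
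$$\Big|\int_J\varphi\,d\nu\Big|\le\|\varphi\|_{BV(J)}\sup_{J'\subset J}|\nu(J')|. \tag{3}$$

Let $J_-$ and $J_+$ be the left and right halves of $J$, and let $d_J(\theta)$ be the distance from $\theta$ to $\mathbb R\setminus J$. Since $(x-\theta)_+^{k-1}=(x-\theta)^{k-1}+(-1)^k(\theta-x)_+^{k-1}$, we have on $J$
$$D^{-k}\nu=\pi+\rho_J\nu,\qquad\|\rho_J\nu\|_{BV(J)}\le\int d_J^{k-1}\,d|\nu|, \tag{4}$$
where $\pi$ is a polynomial of degree less than $k$ and
$$(k-1)!\,\rho_J\nu(x)=\int_{J_+}(x-\theta)_+^{k-1}d\nu(\theta)+(-1)^k\int_{J_-}(\theta-x)_+^{k-1}d\nu(\theta).$$

The first lemma shows that, on $V$, the information operator is a multiplication up to a smoothing term. Put $Tz=K*D^kz$.

**Lemma 1.** *For $z\in V$, $\|Tz\|_{L^2(\mathbb R)}\gtrsim\|z\|_2$. For $F\in\mathcal M$, the identity $\int z'Az=\int_{\mathbb R}Tz'\,Tz/K_F$, $z,z'\in V$, defines a self-adjoint operator $A$ on $V$ with $\int zAz\asymp\|z\|_2^2$. There is a function $q\asymp1$, equal to one on $(a,\infty)$, such that $\|q\|_{BV(I)}\lesssim1$ and*
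$$\|Az-qz\|_\infty+\|A^{-1}z-z/q\|_\infty\lesssim\|z\|_0. \tag{5}$$

*Proof.* We have $\sigma_0^2K''=K-f_\varepsilon$. Hence $K\in C^{k-2}$, the derivative $K^{(k-1)}$ has jumps $c_i$ at the points $y_i$, not all zero, and $|K^{(j)}|\lesssim K$ elsewhere for $j\le k+1$. Splitting $z$ at $a$ gives $T=T_0+S$, where
$$T_0z(y)=\sum_ic_i(z1_\Theta)(y-y_i),$$
$$Sz(y)=\int_\Theta K^{(k)}(y-x)z(x)\,dx+\sum_{j=0}^{k-2}z^{(j)}(a+)K^{(k-1-j)}(y-a).$$
Each $z^{(j)}(a+)$ is the integral of $z$ over $(a,a+1]$ against a fixed polynomial. Thus $Sz(y)=\int_IS(y,x)z(x)\,dx$, for a kernel that is piecewise $C^1$ in each variable with boundedly many jumps. The kernel and its first derivatives are $O(K(y))$. By (3), $|Sz|\lesssim K\|z\|_0$.

The operator $T$ is injective. Indeed, $D^kz$ has compact support, so its Fourier transform is entire, while that of $K$ does not vanish near zero. Suppose that $\|z_j\|_2=1$ and $Tz_j\to0$ in $L^2$. By injectivity $z_j\to0$ weakly, so $\|z_j\|_0\to0$ by the Arzelà-Ascoli theorem. Then $Sz_j\to0$, hence $T_0z_j\to0$, and the polynomial part of $z_j$ also tends to zero. As the intervals $\Theta+y_i$ do not overlap, $\|z_j\|_2\to0$, a contradiction. This proves the first claim. Since $K_F\asymp K$ and $K$ is bounded, $\int zAz\asymp\|z\|_2^2$ follows.

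Put $q=\sum_ic_i^2/K_F(\cdot+y_i)$ on $\Theta$. For $z,z'\in V$,
$$\int z'(Az-qz)=\int_{\mathbb R}\frac{Tz'\,Sz}{K_F}+\int_{\mathbb R}\frac{Sz'\,T_0z}{K_F}-\int_a^{a+1}z'z .$$
Each term is $O(\|z'\|_1\|z\|_0)$. For the first, use $\|Tz'\|_{L^1(\mathbb R)}\lesssim\|z'\|_1$. For the second, use (3) and $\|Sz'/K_F\|_{BV(\Theta+y_i)}\lesssim\|z'\|_1$. For the third, use the equivalence of norms on polynomials. By duality, $\|Az-qz\|_\infty\lesssim\|z\|_0$.

Finally, $u=A^{-1}z-z/q$ satisfies $Au=-(A-q)(z/q)$, so $\|Au\|_\infty\lesssim\|z/q\|_0\lesssim\|z\|_0$. Therefore $\|u\|_2\lesssim\|z\|_0$ and $\|qu\|_\infty\lesssim\|Au\|_\infty+\|u\|_0\lesssim\|z\|_0$. □

To each $F\in\mathcal M$ we associate
$$v=D^{-k}(F-G_0),\qquad g=Av.$$
By (3) and (5), $\|g\|_*\asymp\|v\|_*$. Our aim is to prove that $\|v\|_*\lesssim\tau$ under the posterior.

**Lemma 2.** *There are events $\mathcal E_n$, of probability tending to one uniformly in $G_0$, on which the following holds for all $F,F'\in\mathcal M$. Let $z=D^{-k}(F-F')$. If $I$ is partitioned into at most $M$ intervals $J$ with $\|z\|_{BV(J)}\le\lambda(|J|+\tau^2)^{-1/2}$, then*
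$$\Big|\frac{\ell_n(F')-\ell_n(F)}n-\int zg\Big|\le C_M\lambda(\lambda+\tau).$$

*Proof.* Let $P_0$ be the law of $Y$, let $\mathbb P_n$ be the empirical measure, and put $\Delta=\mathbb P_n-P_0$. Let $\mathcal E_n$ be the event that no observation equals any $y_i\pm a$ and that
$$|\Delta(J)|\le C\tau(P_0(J)+\tau^2)^{1/2}\ \text{ for all }J\subset\mathbb R,\qquad\int|\Delta((-\infty,y])|\,dy\le\tau .$$
The first bound holds with probability tending to one, by Bernstein's inequality and a union bound over the intervals between quantiles of orders $j/n$. So does the second, because the third moment assumption makes the mean of the integral $O(n^{-1/2})$.

By (2), $\log(K_{F'}/K_F)=-Tz/K_F+O((Tz/K_F)^2)$. Since $\int_{\mathbb R}Tz=0$ and $Tv=K_F-K_{G_0}$, we have $-P_0(Tz/K_F)=\int zg$. It remains to bound $\Delta(Tz/K_F)$ and $\mathbb P_n(Tz/K_F)^2$.

By (3), each piece $(z1_J)(\cdot-y_i)$ of $T_0z$ contributes $O(\lambda\tau)$ to the first quantity. It contributes $O(\lambda^2)$ to the second, since $\mathbb P_n(J+y_i)\lesssim|J|+\tau^2$. The functions $S(\cdot,x)/K_F$ are uniformly bounded, with bounded derivatives and boundedly many jumps, so their $\Delta$-integrals are $O(\tau)$. Hence $|\Delta(Sz/K_F)|\lesssim\tau\|z\|_1$. Also $|Sz/K_F|\lesssim\|z\|_1\le C_M\lambda$. □

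Given $F$, put
$$\Phi(J)=|J|^{1/2}\int d_J^{k-1}\,dF .$$
This quantity increases with $J$ and is continuous in its endpoints. Call $J\subset\Theta$ *small* if $\Phi(J)\le\tau$, and *full* if $\Phi(J)=\tau$. A *move of order $M$* is a signed measure $\nu=wF-Q$ of total mass zero, where $|w|\le1$, the measure $Q\ge0$ consists of at most $M$ atoms, and $w$ and $Q$ are carried by a union of at most $M$ closed small intervals. Then $F-\nu\in\mathcal M$.

**Lemma 3.** *For every $M$ there is $L\ge1$ such that on $\mathcal E_n$, with posterior probability at least $1-1/n$, every move $\nu$ of order $M$ satisfies*
$$\int zg\le L(\tau^2+\|z\|_2^2),\qquad z=D^{-k}\nu. \tag{6}$$

*Proof.* Constants in this proof may depend on $M$. Divide $\Theta$ into $n$ equal cells, and call a union of consecutive cells a grid interval. Put $M'=M+2M(2k+2)$.

*Step 1: local optimality.* Fix a nonempty union $U$ of at most $M$ grid intervals. Let $\ell_U(F)$ be the supremum of $\ell_n$ over the probability measures $F1_{U^c}+Q'$, where $Q'\ge0$ consists of at most $M'$ atoms in $\overline U$.

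Under the prior, $F1_U/F(U)$ is a Dirichlet process with base measure $\gamma1_U$, independent of $F1_{U^c}$. Its stick-breaking representation has independent locations with law $\gamma1_U/\gamma(U)$ and independent $\mathrm{Beta}(1,\gamma(U))$ proportions [7, Chap. 4]. Here $1/n\lesssim\gamma(U)\lesssim1$. So each location falls in a prescribed cell of $U$, and each proportion within $1/n$ of a prescribed point of $[0,1]$, with probability at least $n^{-C}$.

Prescribing at most $M'$ locations and proportions, we see that, given $F1_{U^c}$, the measure $F$ is within 1-Wasserstein distance $C/n$ of any chosen $F1_{U^c}+Q'$ with probability at least $n^{-C}$. By (2), $\ell_n/n$ is Lipschitz for this distance. Writing $\Pi$ for the prior, we get
$$\int e^{\ell_n}d\Pi\ge n^{-C}\int e^{\ell_U}d\Pi .$$
By Bayes' formula, the event $\{\ell_n<\ell_U-C'\log n\}$ has posterior probability at most $n^{C-C'}$. There are at most $(n+1)^{2M}$ sets $U$. For large $C'$, with posterior probability at least $1-1/n$,
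$$\ell_U(F)\le\ell_n(F)+C'\log n\quad\text{for all }U. \tag{7}$$

*Step 2: discretising a move.* Assume (7) and let $\nu=wF-Q$ be a move. Enlarge its small intervals to the smallest grid intervals containing them. This increases $\Phi$ by $O(n^{-1/2})$. Their union $U$ splits into at most $2M$ disjoint intervals $J$ with $\Phi(J)\lesssim\tau$.

We have $\int zg=\int\Gamma\,d\nu$ for the continuous function $\Gamma(\theta)=\int K(y-\theta)Tv(y)/K_F(y)\,dy$. By Carathéodory's theorem, there is $Q_J\ge0$, with at most $2k+2$ atoms in $\overline J$, that gives the same integrals as $(1-w)F1_J$ to
$$1,\ \theta,\ \dots,\ \theta^{2k-1},\quad d_J^{k-1},\quad\Gamma .$$
The function $D^{-k}((1-w)F1_J-Q_J)$ vanishes outside $J$ and is orthogonal to polynomials of degree less than $k$. By (4), its $L^2$ norm is at most $4\Phi(J)$. Thus $F'=F1_{U^c}+Q+\sum_JQ_J$ and $z'=D^{-k}(F-F')$ satisfy
$$\|z'-z\|_2\lesssim\tau,\qquad\int z'g=\int zg.$$

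Cut $I$ at $a$, at the endpoints of the intervals $J$, and at the atoms of $Q$ and of the $Q_J$. In the interior of each resulting interval $J'$, either $F-F'=0$, or $F-F'=F$ and $\Phi(J')\lesssim\tau$. By (4) and the equivalence of norms on polynomials,
$$\|z'\|_{BV(J')}\lesssim|J'|^{-1/2}(\|z\|_2+\tau).$$
When $|J'|<\tau^2$, use instead $\|z'\|_{BV(I)}\lesssim1$. Lemma 2 applies with $\lambda\asymp\|z\|_2+\tau$, and together with (7) it gives (6). □

The next two lemmas serve to construct moves. The first uses the Markov-Krein theorem [8, Chap. III] in the following form. For a finite positive measure $G$ on a compact interval, there are positive measures $G^-$ and $G^+$ on that interval, each consisting of at most $k$ atoms and having the same moments of order less than $k$ as $G$, such that
$$\int\varphi\,dG^-\le\int\varphi\,dG\le\int\varphi\,dG^+\quad\text{whenever }\varphi^{(k)}\ge0.$$
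By smoothing, this applies to $\varphi(\theta)=(-1)^k(x-\theta)_+^{k-1}$. So both functions $D^{-k}(G^\pm-G)$ vanish outside the interval, one is nonnegative and the other is nonpositive.

**Lemma 4.** *Suppose that $E:=\|g\|_*\ge\tau$, and let $J$ be small. Then $\int_J|v|\lesssim E|J|^{1/2}$. For every integer $N\ge1$ there is $Q_J\ge0$, consisting of at most $2kN$ atoms in $\overline J$, such that $u=D^{-k}(Q_J-G_01_J)$ vanishes outside $J$ and*
$$\|u\|_1\lesssim E(|J|/N)^{1/2},\qquad(v-u)u\ge-CE|J|^{-1/2}|u| .$$

*Proof.* Take a smooth bump $\varphi$, rescaled to $J$, that equals one on the middle half of $J$ and vanishes where $d_J<|J|/8$. By (3),
$$\Big|\int\varphi\,d(F-G_0)\Big|=\Big|\int\varphi^{(k)}v\Big|\lesssim E|J|^{1/2-k}.$$
Since $J$ is small, $\int\varphi\,dF\lesssim\tau|J|^{1/2-k}$. So the middle half has $G_0$-mass $O(E|J|^{1/2-k})$, and $r=\rho_JG_0$ is $O(E|J|^{-1/2})$ there.

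By (4), $v=\pi+\rho_JF-r$ with $|\rho_JF|\le\tau|J|^{-1/2}$. The integrals of $\pi$ over subintervals of the middle half are therefore $O(E|J|^{1/2})$, which forces $|\pi|\lesssim E|J|^{-1/2}$ on $J$. Hence
$$v=b-r\ \text{ on }J,\qquad|b|\lesssim E|J|^{-1/2}.$$
As $r$ has constant sign on each half, $\int_{J'}|r|\lesssim E|J'|^{1/2}$ for all $J'\subset J$. The first claim follows.

Divide each half into $N$ equal cells. On each cell replace $G_0$ by a Markov-Krein measure, chosen so that $u$ and $r$ have opposite signs. On each half, $r+u$ is given by the same formula as $r$, with the new positive measure on that half in place of $G_0$. So $r+u$ is monotone there and has the sign of $r$. Consequently $|u|\le|r|$ and
$$(v-u)u=bu-(r+u)u\ge-|b||u|.$$

The functions $r$ and $r+u$ agree at the endpoints of the cells, so on each cell $|u|$ is at most the oscillation of $r$. By telescoping and monotonicity, the $N-1$ inner cells of a half contribute to $\|u\|_1$ at most the integral of $|r|$ over its outermost cell. The outermost cell contributes at most the same amount, which is $O(E(|J|/N)^{1/2})$. □

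A *zone* is a union of $k$ adjacent full intervals. A zone carries enough mass of $F$ to absorb the effect of a cut-off.

**Lemma 5.** *Let $f$ be a continuous function such that $D^kf$ is a measure. Let $\chi$ be smooth, with derivative vanishing outside finitely many non-overlapping zones $Z$, and with $|\chi^{(j)}|\lesssim|Z|^{-j}$ on $Z$ for $j\le k$. Then there are functions $s$ and $w$, vanishing outside the zones, such that*
$$D^k(\chi f+s)=\chi D^kf+wF$$
*and, on each zone $Z$,*
$$|s|\lesssim|Z|^{-1}\int_Z|f|,\qquad|w|\lesssim\tau^{-1}|Z|^{-1/2}\int_Z|f| .$$

*Proof.* By Leibniz' rule, $D^k(\chi f)-\chi D^kf$ is the sum over the zones of
$$\xi=-\sum_{j=1}^k(-1)^j\binom kjD^{k-j}(f\chi^{(j)}1_Z).$$
Fix $Z$ and put $m_Z=\int_Z|f|$. The $k$-fold primitive $D^{-k}\xi$ vanishing to the left of $Z$ is $O(m_Z/|Z|)$ on $Z$. For polynomials $\pi$ of degree less than $k$,
$$|\langle\xi,\pi\rangle|\lesssim m_Z|Z|^{-k}\sup_Z|\pi|. \tag{8}$$

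Let $J_1,\dots,J_k$ be the full intervals of $Z$. Draw independent points $t_i$ from the probability measures $\tau^{-1}|J_i|^{1/2}d_{J_i}^{k-1}F$, and let $\pi_1,\dots,\pi_k$ be the Lagrange polynomials for these nodes. Define
$$wF=\mathbb E\sum_i\langle\xi,\pi_i\rangle\delta_{t_i}.$$
Since $|t_i-t_j|\ge d_{J_i}(t_i)$ for $j\ne i$, we have $\sup_Z|\pi_i|\le(|Z|/d_{J_i}(t_i))^{k-1}$. By (8), the measure is well defined and its density on $J_i$ satisfies $|w|\lesssim\tau^{-1}|J_i|^{1/2}m_Z/|Z|$, as required.

By construction, $wF$ and $\xi$ agree on polynomials of degree less than $k$. So $s=D^{-k}(wF)-D^{-k}\xi$ vanishes outside $Z$. For $x\in Z$, $D^{-k}(wF)(x)=\mathbb E\langle\xi,\pi_x\rangle$, where $\pi_x$ interpolates $(x-\cdot)_+^{k-1}/(k-1)!$ at the nodes. The divided differences of order $j\le k-1$ of this function are at most $|Z|^{k-1-j}$ in absolute value. Newton's formula gives $\sup_Z|\pi_x|\le k|Z|^{k-1}$, and (8) gives the bound on $s$. Summing over the zones completes the proof. □

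We now come to the main step.

**Lemma 6.** *There are constants $M$ and $C$ such that, for all $F,G_0\in\mathcal M$ and $L\ge1$, if (6) holds for all moves of order $M$, then $\|g\|_*\le CL\tau$.*

*Proof.* Put $E=\|g\|_*$. Let $\eta\in(0,1)$ be a sufficiently small constant. Implied constants do not depend on $\eta$ or $L$. Steps 2 and 3 produce positive integers $B$ and $N$ that depend on $\eta$ but not on $F$, $G_0$, $L$ or $n$, and we take $M=2kNB$. We may assume that
$$BL\tau\le\eta E, \tag{9}$$
since otherwise the conclusion holds with $C=B/\eta$.

*Step 1: blocks.* Choose $J^*$ with $|\int_{J^*}g|\ge E|J^*|^{1/2}/2>0$. Its endpoints cut $\Theta$ into at most three intervals. Divide each of these, from left to right, into full intervals followed by at most one further small interval. The process ends, since a full interval has length at least $\tau^{2/(2k-1)}$. Adding $(a,a+1]$, we obtain a partition of $I$ into *blocks*, at most four of which are not full. For a block $J$, put
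$$e_J=|J|^{-1/2}\int_J(|v|+|g|).$$
By Lemma 4, (5) and the equivalence of norms on the last block, $e_J\lesssim E$.

Let $R$ be a union of consecutive full blocks, and let $\partial R$ be the set of its first $k$ and last $k$ blocks. We claim that
$$\Big|\int_Rg\Big|\lesssim L\tau|R|^{1/2}+\sum_{J\in\partial R}|J|^{1/2}e_J. \tag{10}$$
This is trivial if $R$ has fewer than $2k$ blocks. Otherwise apply Lemma 5 with $f=1$, and with $\chi$ rising from 0 to 1 on the first $k$ blocks and returning to 0 on the last $k$. The function $z=\chi+s$ is $O(1)$ and equals $1_R$ outside these two zones. Moreover $D^kz=wF$ with $|w|\lesssim|R|^{1/2}/\tau$. For a small constant $c$, both $\pm c\tau|R|^{-1/2}wF$ are moves of order $2k$. By (6), $|\int zg|\lesssim L\tau|R|^{1/2}$, which proves (10).

The interval $J^*$ consists of such a union $R$, at most one more block, and a part of the last block, on which $g$ is a polynomial. Hence $E\lesssim L\tau+\max_Je_J$, and (9) gives $E\lesssim\max_Je_J$.

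*Step 2: a region with a negligible boundary.* Mark the first block, the blocks that are not full, the blocks longer than $\eta^2$, and one block maximising $e_J$. There are $O(\eta^{-2})$ marked blocks, and the last block is among them. Let $\mathcal B_j$ be the set of blocks within $kj$ positions of a marked one, and put $H_j^2=\sum_{J\in\mathcal B_j}e_J^2$. Then
$$E^2\lesssim H_j^2\lesssim(j+1)\eta^{-2}E^2 .$$
So $H_{j+1}^2\le(1+\eta^2)H_j^2$ for some $j$ bounded in terms of $\eta$. Fix this $j$, write $H=H_j$, and let $B$ be the resulting bound on the cardinality of $\mathcal B_{j+1}$.

A *run* is a maximal string of consecutive blocks outside $\mathcal B_j$. Its blocks are full and no longer than $\eta^2$. Call a run *long* if it has at least $2k$ blocks, and take the first $k$ and the last $k$ blocks of each long run as zones. Choose $0\le\chi\le1$ as in Lemma 5, equal to one outside the long runs and to zero between the two zones of each long run. Then $\chi$ vanishes on the blocks outside $\mathcal B_{j+1}$, and
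$$\sum_{J\text{ in a zone}}e_J^2\le\eta^2H^2,\qquad\sum_{J\text{ in a zone}}|J|^{1/2}e_J\lesssim\eta H. \tag{11}$$

We claim that
$$\|(1-\chi)g\|_0\lesssim\eta H. \tag{12}$$
By (11), we may replace $1-\chi$ by the indicator of the long runs. A given interval contains at most $B$ long runs. By (10) and (11), they contribute $O(BL\tau+\eta H)$ in total. The interval meets at most two other long runs, each in a union of consecutive full blocks and at most two parts of blocks. Every block of a run has $\int_J|g|\le|J|^{1/2}e_J\lesssim\eta E$, so by (10) these two contribute $O(L\tau+\eta E)$. Now (12) follows from (9) and $E\lesssim H$.

*Step 3: discretising $G_0$.* Choose $N\ge B^2\eta^{-4}$. Obtain $\tilde G$ from $G_0$ by making the replacement of Lemma 4 on every block of $\mathcal B_{j+1}$ contained in $\Theta$. Put
$$u=D^{-k}(\tilde G-G_0),\qquad\tilde v=v-u,\qquad\tilde g=A\tilde v,\qquad\Lambda=\|\chi\tilde g\|_2 .$$
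Lemma 4 gives
$$\sum_J|J|^{-1/2}\int_J|u|\lesssim\eta^2E,\qquad\int\chi q\tilde vu\ge-C\eta^2E^2. \tag{13}$$
By (5), $g=\tilde g+qu+O(\eta^2E)$ pointwise. With (12), this yields
$$\|(1-\chi)\tilde g\|_0\lesssim\eta H. \tag{14}$$
Hence $\|\tilde g\|_0\lesssim\Lambda+\eta H$ and, by (5), $|\tilde v|\lesssim|\tilde g|+\Lambda+\eta H$. On a block $J\in\mathcal B_j$ we have $\chi=1$, so
$$e_J\lesssim\|\chi\tilde g\|_{L^2(J)}+|J|^{-1/2}\int_J|u|+|J|^{1/2}(\Lambda+\eta H).$$
Summing squares gives $H\lesssim\Lambda+\eta H$. For small $\eta$ we conclude that
$$E\lesssim H\lesssim\Lambda,\qquad\|\chi\tilde v\|_2\lesssim\Lambda. \tag{15}$$

*Step 4: the move.* Both $\chi\tilde g$ and $(1-\chi)\tilde g$ belong to $V$. By Lemma 1, (14) and (15),
$$\begin{aligned}\int\chi\tilde v\tilde g&=\int\chi\tilde g\,A^{-1}(\chi\tilde g)+\int\chi\tilde g\,A^{-1}((1-\chi)\tilde g)\\&\ge c\Lambda^2+\int\chi(1-\chi)\frac{\tilde g^2}q-C\eta H\Lambda\ \ge\ (c-C'\eta)\Lambda^2 .\end{aligned}$$
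By (13) and (15), $\int\chi\tilde vg\ge\int\chi\tilde v\tilde g-C\eta^2\Lambda^2$.

Apply Lemma 5 with $f=\tilde v$ and put $z=\chi\tilde v+s$. By (11), (13) and the Cauchy-Schwarz inequality,
$$\sum_Z|Z|^{-1}\Big(\int_Z(|\tilde v|+|g|)\Big)^2\lesssim\eta^2\Lambda^2 .$$
So $\|s\|_2\lesssim\eta\Lambda$, $|\int sg|\lesssim\eta^2\Lambda^2$ and $|w|\lesssim\Lambda/\tau$. Fixing $\eta$ small enough, we obtain
$$\int zg\gtrsim\Lambda^2,\qquad\|z\|_2\lesssim\Lambda,\qquad D^kz=(\chi+w)F-\chi\tilde G .$$
The last measure has total mass zero, because $z\in V$. It is carried by at most $B$ closed small intervals, and $\chi\tilde G$ consists of at most $2kNB$ atoms. Since $\Lambda\gtrsim E\ge\tau$, the measure $c(\tau/\Lambda)D^kz$ is a move of order $M$ for a small constant $c$. Now (6) gives $\tau\Lambda\lesssim L\tau^2$. Thus $E\lesssim\Lambda\lesssim L\tau$. □

By Lemmas 3 and 6, there is $C_0$ such that on $\mathcal E_n$, with posterior probability at least $1-1/n$,
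$$\|v\|_*+\|g\|_*\le C_0\tau. \tag{16}$$

*Proof of Proposition 1.* Assume (16) and put $\mu=F-G_0$. Let $\varphi$ be smooth and supported in an interval of length $O(r)$, where $r\lesssim1$, with $|\varphi^{(j)}|\lesssim r^{-j}$ for $j\le k+1$. Let $\zeta$ be a fixed smooth function equal to one on $(-\infty,a]$ and to zero on $[a+1,\infty)$. By (3),
$$\Big|\int\varphi\,d\mu\Big|=\Big|\int(\zeta\varphi)^{(k)}v\Big|\lesssim\tau r^{1/2-k}. \tag{17}$$

For $x\notin\Theta$, the difference $f_X(x)-f_{0X}(x)$ equals $(2\sigma_0)^{-1}e^{-|x|/\sigma_0}\int e^{\pm\theta/\sigma_0}d\mu(\theta)$. So (17) with $r=1$ gives
$$|f_X(x)-f_{0X}(x)|\lesssim\tau e^{-|x|/\sigma_0},\qquad x\notin\Theta, \tag{18}$$
which implies (1) at these points.

Let $x\in\Theta$ and $0<h\le1$. Fix a smooth $\beta$ with $1_{[-1/2,1/2]}\le\beta\le1_{[-1,1]}$. Put $\beta_r(\theta)=\beta((\theta-x)/r)$ and $\Psi(\theta)=\psi_{\sigma_0}(x-\theta)-\psi_{\sigma_0}(0)$. Then
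$$f_X(x)-f_{0X}(x)=\int\Psi\beta_{h/2}\,d\mu+\sum_{r=h,2h,4h,\dots}\int\Psi(\beta_r-\beta_{r/2})\,d\mu,$$
where only terms with $r\lesssim1$ are nonzero. The bound (17) applies to $\Psi(\beta_r-\beta_{r/2})/r$. Since $k\ge3$, the sum is $O(\tau h^{3/2-k})$. The first term is at most a constant times
$$h\int\beta_{h/2}\,d(F+G_0)=2h\int\beta_{h/2}\,dG_0+h\int\beta_{h/2}\,d\mu\lesssim hG_0([x-h,x+h])+\tau h^{3/2-k}.$$
As $k-3/2=\alpha+1/2$, this proves (1). □

*Proof of Proposition 2.* Assume (16). By (18), only $\Theta$ needs to be considered. Call a half-open dyadic interval $J$ of length at most one *heavy* if $G_0(J)>\tau|J|^{1/2-k}$. Heavy intervals are longer than $\tau^{2/(2k-1)}$. For $x\in\Theta$, let $h(x)$ be the largest $h\in\{1,1/2,1/4,\dots\}$ such that no heavy interval of length $h$ meets $[x-h,x+h]$. By (1),
$$|f_X(x)-f_{0X}(x)|\lesssim\tau h(x)^{3/2-k}\lesssim\tau^{2/(2k-1)}.$$
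This is the claim for $p=\infty$.

If $h(x)<1$, then $x$ is within distance $|J|$ of a heavy interval $J$ of length $2h(x)$. Every heavy interval is a minimal heavy interval or a dyadic ancestor of one, and the minimal ones are disjoint. Summing a geometric series over the ancestors, we get
$$\int_\Theta h(x)^{-k-1/2}dx\lesssim1+\sum_{J\text{ heavy}}|J|^{1/2-k}\lesssim1+\sum_{J\text{ minimal}}|J|^{1/2-k}\lesssim\tau^{-1}.$$
Since $p_*(k-3/2)=k+1/2$, it follows that
$$\|f_X-f_{0X}\|_{L^{p_*}(\Theta)}\lesssim\tau^{1-1/p_*}=\tau^{4/(2k+1)}.$$
Hölder's inequality covers $p<p_*$. For $p>p_*$, interpolation with the supremum norm gives $\tau^{2(1+1/p)/(2k-1)}$. □

*Proof of Proposition 3.* Let $J_1,\dots,J_m$ be adjacent intervals of length $h$ in $\Theta$. We take $mh=2a$ if $p\le p_*$, and $m=1$ otherwise. For smooth $\varphi$ supported in $J_i$, with $|\varphi|\lesssim1$ and $|\varphi''|\lesssim h^{-2}$, and for any $f\in L^p(J_i)$,
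$$\int\varphi\,dF=\int(\varphi-\sigma_0^2\varphi'')f_X,\qquad\Big|\int(\varphi-\sigma_0^2\varphi'')f\Big|\lesssim h^{-1-1/p}\|f\|_{L^p(J_i)}. \tag{19}$$

(a) Let $G_0$ be uniform on $\bigcup_iJ_i$, with $\eta\tau/2\le h^{k-1/2}/m\le\eta\tau$ for a small constant $\eta$. Then $\tau^2\le h\lesssim\tau^{2/(2k+1)}$ for large $n$. Divide the middle third of $J_i$ into $k+1$ equal cells. By (19), applied to bump functions, there is $c_1>0$ such that
$$\|f_X-f_{0X}\|_{L^p(J_i)}\le c_1h^{1+1/p}/m$$
implies that every cell has $F$-mass $\asymp1/m$. Let $\mathcal A_i$ be the set of $F$ satisfying this inequality and (16). We bound its posterior probability on $\mathcal E_n$, with constants independent of $\eta$.

Condition on $F$ outside the cells and on its normalised restrictions $F_0,\dots,F_k$ to the cells. Under the prior, the relative masses $(t_0,\dots,t_k)$ of the cells then have a Dirichlet distribution with parameters $\gamma_j\asymp h$. Choose measurably a unit vector $b\in\mathbb R^{k+1}$ such that the moments of $\sum_jb_jF_j$ of order less than $k$ vanish. Condition further on the chord of the simplex through $t$ in direction $b$. The prior density along this chord is proportional to $\prod_jt_j^{\gamma_j-1}$.

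Suppose that the chord meets $\mathcal A_i$. On $\mathcal A_i$ all $t_j\gtrsim1$, so the product is $O(1)$ there and the chord has length at least some $c>0$. At one end of the chord some $t_j$ vanishes. Hence the integral of the product along the chord is at least $\int_0^cs^{\gamma_j-1}ds\gtrsim1/h$. The conditional prior probability of $\mathcal A_i$ is thus $O(h)$.

Let $F\in\mathcal A_i$ and let $F'$ lie on its chord. Then $z=D^{-k}(F-F')$ is supported in $J_i$ and $\|z\|_{BV(J_i)}\lesssim h^{k-1}/m\le\eta\tau h^{-1/2}$. By (3) and (16), $|\int zg|\lesssim\eta\tau^2$. Lemma 2 gives $|\ell_n(F')-\ell_n(F)|\le C\eta\log n$.

The posterior probability of $\mathcal A_i$ is therefore $O(hn^{2C\eta})$, which tends to zero for small $\eta$, uniformly in $i$. By Markov's inequality, with high posterior probability (16) holds and $F\notin\mathcal A_i$ for at least half of the indices. Then
$$\|f_X-f_{0X}\|_p\gtrsim m^{1/p-1}h^{1+1/p}\asymp(\log n/n)^{\kappa_p}.$$

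(b) Now take $h^{k-1/2}/m\asymp\eta n^{-1/2}$. Fix a nonzero $\varphi\in C_c^\infty(0,1)$ with $|\varphi^{(k)}|\le1$. Put $\varphi_i=\varphi^{(k)}((\cdot-x_i)/h)$, where $x_i$ is the left endpoint of $J_i$. For $\omega\in\{-1,1\}^m$, let $G_\omega\in\mathcal M$ have density $(1+\omega_i\varphi_i)/(mh)$ on $J_i$.

Changing one sign changes $D^{-k}G_\omega$ by $\pm2m^{-1}h^{k-1}\varphi((\cdot-x_i)/h)$, whose squared $L^2$ norm is $\asymp\eta^2/n$. By Lemma 1, the $\chi^2$ divergence between the two laws of $Y$ is $O(\eta^2/n)$. For small $\eta$, the two laws of the sample are within total variation distance $1/2$. Under this condition, Assouad's lemma [13, Theorem 2.12] states that any estimator of $\omega$ makes on average at least $m/4$ sign errors under some $\omega$. It then makes at least $m/8$ errors with probability at least $1/8$.

We have $\int\varphi_i\,dG_\omega=\omega_i\|\varphi^{(k)}\|_2^2/m$. Estimate $\omega_i$ by the sign of $\int(\varphi_i-\sigma_0^2\varphi_i'')\hat f_n$. By (19), an error implies $\|\hat f_n-f_{0X}\|_{L^p(J_i)}\gtrsim h^{1+1/p}/m$. So $m/8$ errors give a loss of order at least $m^{1/p-1}h^{1+1/p}\asymp n^{-\kappa_p}$.

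(c) Use the same family with $mh=2a$. By Lemma 1, $\|K*(G_\omega-G_{\omega'})\|_2^2$ is at least a constant times $n^{-1}$ times the number of differing signs. Estimate $\omega$ by minimising $\|\hat f_n-K*G_\omega\|_2$. Then $m/8$ errors imply $\|\hat f_n-f_{0Y}\|_2\gtrsim(m/n)^{1/2}\asymp n^{-k/(2k+1)}$. □
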